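# A Short Proof of Estimation and Inference Guarantees for Time Dependent Linear Models with Knowledge Transfer

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives a short, self-contained proof of the main results of Liu, Jia and Guo on transfer learning for high-dimensional time series regression: the convergence rate of the Trans-Lasso and the asymptotic normality of its debiased version. The rate follows from three substitutions into one Lasso inequality, with no cone or curvature argument for the second-step error. A single decomposition by lag gives both the tail bound and the central limit theorem, and we prove both. The argument also removes a term from each original error bound and widens the admissible range of the debiasing parameter.

*Key words and phrases:* debiased Lasso; functional dependence; Nagaev inequality; time series data; transfer learning

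## 1. Introduction

A time series with many predictors is often short, while related series are plentiful. Transfer learning uses the related series to improve estimation for the series of interest. Its theory has to handle high dimension, differences between studies and serial dependence together.

Liu, Jia and Guo (in press), henceforth LJG, developed such a theory under the functional dependence measure of Wu (2005). Their Theorem 1 bounds the error of a two-step estimator. Their Theorem 2 gives the limiting distribution of a debiased estimator, and their Theorem 3 is its studentized form. Three lines of earlier work bear on these results.

1. The two-step estimator goes back to Bastani (2021) and Li, Cai and Li (2022). For independent sub-Gaussian data, Tian and Feng (2023, Theorem 1) obtained an $\ell_1$ rate of the form proved below. The usual analysis bounds the first-step error and then carries out a second curvature argument for the correction step; see Lim and Kolar (2026) for a recent example. The Lasso inequality we use is essentially Lemma B.1 of Bickel, Ritov and Tsybakov (2009), and our treatment of the first step is standard.

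2. The required tail bound is due to Wu and Wu (2016, Theorem 2). The decomposition by lag and the use of alternate blocks come from Liu, Xiao and Wu (2013). Jirak (2026, Lemma A.1) groups the lags dyadically and applies the Fuk–Nagaev inequality, while Lemma 8.2 of arXiv:2612.09246 gives a weighted bound that adds the contributions of individual lags. Bounding quantiles by conditional means is an idea we take from Pinelis (2014) and Rio (2017).

3. Central limit theorems for weighted sums of stationary errors go back at least to Hannan (1973). Yuan and Guo (2022) treated the debiased Lasso by $m$-dependent approximation. The debiasing program of LJG adapts that of Javanmard and Montanari (2014).

Our aim is to prove the theorems of LJG with as little machinery as possible. First, we regard the correction step as a correctly specified regression whose coefficient is the random vector $\beta^*-\widehat w$. It then inflates the $\ell_1$ error by a factor of at most four, with no eigenvalue condition on the target design. Second, we bound the mean of each lag component on one common event. These means add, so the tail bound needs no dyadic grouping, no allocation of thresholds among lags and no imported Fuk–Nagaev inequality. Third, we cut time into intervals carrying nearly equal squared weight, which reduces normality to Lyapunov's theorem in a single limit.

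Apart from textbook probability, the two main theorems use only a martingale moment inequality and Kolmogorov's prediction formula, both stated where they are needed. No result of LJG is used. Their proofs appear in Sections S3–S5 of their supplement. We have not examined those sections, so our comparisons refer to their article and to the literature above.

Section 2 describes the model, Section 3 states the results and Section 4 concludes. Complete proofs follow in the Supplementary Material.

We end with notation. Write $|v|_a$ for the $\ell_a$ norm, $|B|_{\max}$ for the largest absolute entry of a matrix, $e_j$ for the $j$-th coordinate vector and $\|Z\|_m=(\mathrm E|Z|^m)^{1/m}$. Positive constants $c,C$ may change between occurrences. They depend only on the constants in the assumptions, and not on the sample sizes, the sparsity or the dimension $p\ge3$.

## 2. Model and Method

### 2.1 Linear model with auxiliary samples

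For $k=0,\ldots,M$, with $M$ fixed, we observe
$$y^{(k)}=X^{(k)}w^{(k)}+\epsilon^{(k)}\in\mathbb R^{n_k}.$$
The rows $x_i^{(k)}\in\mathbb R^p$ and the errors are centered. The target parameter $\beta^*=w^{(0)}$ has at most $s_0$ nonzero entries. Let $\Sigma^{(k)}=\mathrm{Cov}(x_i^{(k)})$, $\widehat\Sigma^{(k)}=X^{(k)\top}X^{(k)}/n_k$ and $\delta^{(k)}=\beta^*-w^{(k)}$.

The informative sources are $\mathcal A=\{k\ge1:|\delta^{(k)}|_1\le h\}$. Stack their data into $(X^{\mathcal A},y^{\mathcal A})$, with $n_{\mathcal A}$ rows and Gram matrix $\widehat\Sigma^{\mathcal A}=X^{\mathcal A\top}X^{\mathcal A}/n_{\mathcal A}$. With $\alpha_k=n_k/n_{\mathcal A}$, put
$$\Sigma^{\mathcal A}=\sum_{k\in\mathcal A}\alpha_k\Sigma^{(k)},\qquad C_\Sigma=1+\max_{j\le p,\ k\in\mathcal A}\big|(\Sigma^{\mathcal A})^{-1}(\Sigma^{(k)}-\Sigma^{(0)})e_j\big|_1,\qquad H=C_\Sigma h.$$

### 2.2 Dependence assumptions

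Let $Z_i=G(\ldots,\zeta_{i-1},\zeta_i)\in L^m$, where the innovations $\zeta_i$ are i.i.d. Let $Z_l'$ be $Z_l$ with $\zeta_0$ replaced by an independent copy. Define
$$\delta_{l,m}(Z)=\|Z_l-Z_l'\|_m,\qquad \Delta_{s,m}(Z)=\sum_{l\ge s}\delta_{l,m}(Z),\qquad \|Z\|_{m,\alpha}=\sup_{s\ge0}(s+1)^\alpha\Delta_{s,m}(Z).$$
For a vector process, use $\delta_{l,m}(x)=\sup_{|v|_2=1}\delta_{l,m}(v^\top x)$ in the last two definitions. All covariate and error processes are of this form. In limit statements the target error process is fixed, while the covariate processes may change with $p$.

### 2.3 The debiased estimator

**Algorithm 1** (LJG). The inputs are the data and positive numbers $\lambda_w,\lambda_\delta,c_\Theta,c_\gamma,r$.

*Step 1.* Let $\widehat w$ minimize $|y^{\mathcal A}-X^{\mathcal A}w|_2^2/(2n_{\mathcal A})+\lambda_w|w|_1$.

*Step 2.* Let $\widehat\delta$ minimize $|y^{(0)}-X^{(0)}(\widehat w+\delta)|_2^2/(2n_0)+\lambda_\delta|\delta|_1$, and set $\widehat\beta=\widehat w+\widehat\delta$.

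*Step 3.* Let $\widehat\Theta_j$ minimize $\gamma^\top\widehat\Sigma^{(0)}\gamma$ subject to
$$|\widehat\Sigma^{(0)}\gamma-e_j|_\infty\le c_\Theta\lambda_\delta,\qquad |X^{(0)}\gamma|_\infty\le c_\gamma n_0^r. \tag{2.1}$$
Set $\widehat\beta_j^{\rm db}=\widehat\beta_j+\widehat\Theta_j^\top X^{(0)\top}(y^{(0)}-X^{(0)}\widehat\beta)/n_0$.

Whenever (2.1) is feasible, the vector $a=X^{(0)}\widehat\Theta_j/\sqrt{n_0}$ is the point of least norm in a polyhedron, so it is determined by $X^{(0)}$. Substituting the model gives
$$\sqrt{n_0}(\widehat\beta_j^{\rm db}-\beta_j^*)=a^\top\epsilon^{(0)}+\Lambda_j,\qquad \Lambda_j=-\sqrt{n_0}(\widehat\Sigma^{(0)}\widehat\Theta_j-e_j)^\top(\widehat\beta-\beta^*). \tag{2.2}$$
Write $\Sigma^\epsilon=\mathrm{Cov}(\epsilon^{(0)})$, $\sigma_j^2=a^\top\Sigma^\epsilon a$ and $V_j=a^\top\epsilon^{(0)}/\sigma_j$.

## 3. Theoretical results

### 3.1 Properties of $\widehat\beta$ and $\widehat\beta^{\rm db}$

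The following conditions are imposed for every $k\in\{0\}\cup\mathcal A$.

**Condition 1.** *The eigenvalues of $\Sigma^{(k)}$ lie in $[c_1,c_2]\subset(0,\infty)$.*

**Condition 2.** *The processes $\{x_i^{(k)}\}$ and $\{\epsilon_i^{(k)}\}$ are independent of each other.*

**Condition 3.** *One of the following holds for all these $k$.*

*(i) $\|x^{(k)}\|_{\iota,\alpha_X}\le N_X$ and $\|\epsilon^{(k)}\|_{q,\alpha_e}\le N_e$, where $\iota>4$, $q>2$, $\tau=q\iota/(q+\iota)>2$ and $\alpha=\min(\alpha_X,\alpha_e)>0$. As in LJG, $\alpha_X\ne1/2-2/\iota$ and $\alpha\ne1/2-1/\tau$.*

*(ii) For some $\nu,\varrho\ge0$ and all $m\ge2$, $\Delta_{0,m}(x^{(k)})\le L_\varrho m^\varrho$ and $\Delta_{0,m}(\epsilon^{(k)})\le K_\nu m^\nu$.*

In case (i), set $\rho_p=1/\log p$ and
$$\psi_d(n;m,\alpha)=\max\Big\{n^{\max(1/m,\,1/2-\alpha)-1}(p\log p)^{d/m},\ \sqrt{\log p/n}\Big\},$$
$$\lambda_{x\epsilon}(n)=N_XN_e\psi_1(n;\tau,\alpha),\quad \lambda_{xx}(n)=N_X^2\psi_1(n;\iota/2,\alpha_X),\quad \lambda_X(n)=N_X^2\psi_2(n;\iota/2,\alpha_X).$$
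In case (ii), set $\rho_p=p^{-2}$ and
$$\lambda_{x\epsilon}(n)=K_\nu L_\varrho\frac{(\log p)^{1/2+\nu+\varrho}}{\sqrt n},\qquad \lambda_{xx}(n)=\lambda_X(n)=L_\varrho^2\frac{(\log p)^{1/2+2\varrho}}{\sqrt n}.$$
Let $\lambda(n)=\max\{\lambda_{xx}(n),\lambda_{x\epsilon}(n)\}$. These are the rates of LJG, whose exponents $2\chi/\iota$ and $\pi/\tau$ equal $\max(2/\iota,1/2-\alpha_X)$ and $\max(1/\tau,1/2-\alpha)$.

**Theorem 1.** *Suppose that Conditions 1–3 hold, $n_0\le n_{\mathcal A}$ and $H$ is bounded by a constant. There are constants $A_0,c,C$ such that, if*
$$\lambda_w\ge A_0\lambda(n_{\mathcal A}),\qquad \lambda_\delta\ge A_0\lambda(n_0),\qquad s_0\lambda_X(n_0)\le c,$$
*then with probability at least $1-C\rho_p$,*
$$\frac1{n_0}|X^{(0)}(\widehat\beta-\beta^*)|_2^2\le C(s_0\lambda_w^2+\lambda_\delta H),\qquad |\widehat\beta-\beta^*|_1\le C(s_0\lambda_w+H).$$

This implies both parts of Theorem 1 of LJG, where the two bounds contain the additional terms $H^2$ and $H^2/\lambda_\delta$. As usual for the Lasso, we read their symbol $\asymp$ for the penalties as including a sufficiently large constant.

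**Theorem 2.** *Under the conditions of Theorem 1, let $n_0,p\to\infty$. Fix $c_\Theta\ge1/c_1$, $c_\gamma>0$ and $0<r<1/2$, with $r>1/\iota$ in case (i).*

*(a) For each $j$, (2.1) is feasible with probability tending to one. With probability at least $1-C\rho_p$, whenever it is feasible,*
$$|\Lambda_j|\le C\sqrt{n_0}\,(s_0\lambda_w\lambda_\delta+\lambda_\delta H).$$

*(b) Suppose that the problem is nondegenerate, meaning that*
$$\mathrm{Var}(\epsilon_1^{(0)})>0\quad\text{and}\quad\limsup c_\Theta\lambda_\delta<1. \tag{3.1}$$
*Then $\mathbb P(\sigma_j^2\ge c_0)\to1$ for some $c_0>0$, and $V_j\xrightarrow{D}N(0,1)$.*

Together with (2.2), this gives Theorem 2 of LJG with a smaller remainder. They take $1/6<r<1/4$ and, in case (i), $\iota>6$, so their range is covered. In particular, serial dependence does not require $r<1/4$.

**Remark 1.** LJG leave (3.1) implicit. It loses no generality, because their conclusion $\sigma_j^2\ge c_0-o_{\mathbb P}(1)$ is false without it. Zero errors give $\sigma_j=0$. So does $c_\Theta\lambda_\delta\ge1$, since $\gamma=0$ is then feasible. Section S3 also checks the boundary case $c_\Theta\lambda_\delta\to1$. No lower bound on the eigenvalues of $\Sigma^\epsilon$ is assumed.

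### 3.2 A feasible test statistic

Let $\widehat\epsilon=y^{(0)}-X^{(0)}\widehat\beta$ and $\widehat\gamma_t=n_0^{-1}\sum_{i\le n_0-t}\widehat\epsilon_i\widehat\epsilon_{i+t}$. For a bandwidth $\ell$, let $\widehat\Sigma^\epsilon$ have entries $\widehat\gamma_{|i-i'|}$ when $|i-i'|\le\ell$, and zero otherwise. Put $\widehat\sigma_j^2=a^\top\widehat\Sigma^\epsilon a$. The following consequence recovers Theorem 3 of LJG.

**Corollary 1.** *Under the conditions of Theorem 2(b), suppose that $\ell\to\infty$ and*
$$\ell\,(n_0^{2/q'-1}+s_0\lambda_w\lambda_\delta+\lambda_\delta H)\to0$$
*for some $2<q'\le4$, with $q'\le q$ in case (i). Then $\widehat\sigma_j^2-\sigma_j^2=o_{\mathbb P}(1)$ and*
$$\frac{\sqrt{n_0}(\widehat\beta_j^{\rm db}-\beta_j^*)}{\widehat\sigma_j}-\frac{\Lambda_j}{\widehat\sigma_j}\xrightarrow{D}N(0,1).$$

## 4. Conclusion

The estimation and inference guarantees of LJG follow from one Lasso inequality and one decomposition by lag. The proof does not use independence between studies, so it also covers series observed over a common period. One direction for further work is inference with covariates that depend on past errors, where one can no longer treat the debiasing weights as fixed by conditioning on the design.

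## Supplementary Material

### S1 Tail bounds

For a process as in Section 2.2, let $\mathcal G_s=\sigma(\zeta_s,\zeta_{s+1},\ldots)$ and
$$D_{i,l}=\mathrm E(Z_i\mid\mathcal G_{i-l})-\mathrm E(Z_i\mid\mathcal G_{i-l+1}),\qquad l\ge0.$$
Then $Z_i-\mathrm EZ_i=\sum_lD_{i,l}$ in $L^m$ by martingale convergence, and $D_{i,l}$ depends only on $\zeta_{i-l},\ldots,\zeta_i$. If $Z_i^*$ is $Z_i$ with $\zeta_{i-l}$ resampled, then $D_{i,l}=\mathrm E(Z_i-Z_i^*\mid\mathcal G_{i-l})$. Hence $\|D_{i,l}\|_m\le\delta_{l,m}$ and $\|Z_i-\mathrm EZ_i\|_m\le\Delta_{0,m}$.

For fixed $l$, the $D_{i,l}$ are martingale differences in decreasing order of $i$. Any martingale differences satisfy $\|\sum d_i\|_m^2\le(m-1)\sum\|d_i\|_m^2$ for $m\ge2$ (Rio, 2009). Thus, for deterministic weights,
$$\Big\|\sum_ia_iD_{i,l}\Big\|_m\le\sqrt m\,|a|_2\,\delta_{l,m},\qquad \Big\|\sum_ia_i(Z_i-\mathrm EZ_i)\Big\|_m\le\sqrt m\,|a|_2\,\Delta_{0,m}. \tag{S.1}$$

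**Lemma 1.** *Let $Y_1,\ldots,Y_J$ be independent and centered, with $\sum\mathrm EY_s^2\le\sigma^2$ and $\sum\mathrm E|Y_s|^m\le b^m$, where $m>2$. If $t>0$ and $F$ is any event with $\mathbb P(F)\ge e^{-t}$, then*
$$\mathrm E\Big(\sum Y_s\Bigm|F\Big)\le C_m(\sigma\sqrt t+be^{t/m}).$$

*Proof.* Rescale so that $\sigma\sqrt t+be^{t/m}=t$. Then $\sigma^2\le t$ and $b^m\le t^me^{-t}$. Put $\bar Y_s=\min(Y_s,t/2)$. Since $e^y\le1+y+y^2$ for $y\le1$,
$$Y_s-\bar Y_s\le(2/t)^{m-1}|Y_s|^m,\qquad e^{\bar Y_s}\le1+Y_s+Y_s^2+e^{t/2}|Y_s|^m.$$
Every $U\ge0$ satisfies $\mathrm E(U\mid F)\le e^t\mathrm EU$. The first inequality therefore gives $\mathrm E\{\sum(Y_s-\bar Y_s)\mid F\}\le2^{m-1}t$. The second, with Jensen's inequality and independence, gives
$$\mathrm E\Big(\sum\bar Y_s\Bigm|F\Big)\le t+\sum\log\mathrm Ee^{\bar Y_s}\le2t+t^me^{-t/2}\le C_mt.\qquad\square$$

**Lemma 2.** *Let $m>2$, $\alpha>0$, $\alpha\ne1/2-1/m$ and $S_n=\sum_{i=1}^n(Z_i-\mathrm EZ_i)$. For $t>0$, with probability at least $1-2e^{-t}$,*
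$$|S_n|\le C_{m,\alpha}\|Z\|_{m,\alpha}\big(\sqrt{nt}+n^{\max(1/m,\,1/2-\alpha)}e^{t/m}\big).$$

*Proof.* Put $\theta=1/2-1/m$ and let $\mathbb P(F)\ge e^{-t}$. For a given $l$, cut $\{1,\ldots,n\}$ into consecutive blocks of length $L_l=\min(l+1,n)$, the last possibly shorter. The sums of $D_{i,l}$ over the odd-numbered blocks are independent, as are those over the even-numbered blocks. By (S.1), Lemma 1 applies to each family with $\sigma=C\sqrt n\,\delta_{l,m}$ and $b=Cn^{1/m}L_l^\theta\delta_{l,m}$. Adding over both families and all $l$,
$$\mathrm E(S_n\mid F)\le C\sqrt{nt}\,\Delta_{0,m}+Cn^{1/m}e^{t/m}\sum_lL_l^\theta\delta_{l,m}.$$
Since $L^\theta\le\sum_{s=1}^Ls^{\theta-1}$,
$$\sum_lL_l^\theta\delta_{l,m}\le\sum_{s=1}^ns^{\theta-1}\Delta_{s-1,m}\le C\|Z\|_{m,\alpha}\,n^{\max(0,\theta-\alpha)}.$$
Thus $\mathrm E(S_n\mid F)\le x$, where $x$ is the asserted bound. This is impossible for $F=\{S_n>x\}$, so that event has probability below $e^{-t}$. The same applies to $-S_n$. $\square$

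**Lemma 3.** *Under Conditions 2 and 3, fix $k\in\{0\}\cup\mathcal A$ and $v\in\mathbb R^p$, and omit the index $k$. With probability at least $1-C\rho_p$,*
$$|X^\top\epsilon/n|_\infty\le C\lambda_{x\epsilon}(n),\qquad |(\widehat\Sigma-\Sigma)v|_\infty\le C|v|_2\lambda_{xx}(n),\qquad |\widehat\Sigma-\Sigma|_{\max}\le C\lambda_X(n).$$

*Proof.* Take $|v|_2=1$. By Condition 2, we may drive $x$ and $\epsilon$ by one i.i.d. sequence of pairs of innovations. Every entry above is a centered average of products $U_iW_i$ of two centered processes. For $1/m=1/m_1+1/m_2$, the identity $UW-U'W'=(U-U')W+U'(W-W')$ and Hölder's inequality give
$$\Delta_{s,m}(UW)\le\Delta_{s,m_1}(U)\Delta_{0,m_2}(W)+\Delta_{0,m_1}(U)\Delta_{s,m_2}(W). \tag{S.2}$$

In case (i), it follows that $\|UW\|_{\tau,\alpha}\le2N_XN_e$ for the first quantity and $\|UW\|_{\iota/2,\alpha_X}\le2N_X^2$ for the other two. Apply Lemma 2 and a union bound, with $e^t=p\log p$ for the two vectors and $e^t=(p\log p)^2$ for the matrix.

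In case (ii), take $m=4\log p$ and $m_1=m_2=2m$. By (S.1) and (S.2), the $L^m$ norm of each entry is at most a constant times the stated rate. By Markov's inequality, the entry exceeds $e$ times that norm in absolute value with probability at most $p^{-4}$. There are at most $3p^2$ entries. $\square$

### S2 Proof of Theorem 1

**The pooled parameter.** Define
$$\delta^{\mathcal A}=(\Sigma^{\mathcal A})^{-1}\sum_{k\in\mathcal A}\alpha_k\Sigma^{(k)}\delta^{(k)},\qquad w^{\mathcal A}=\beta^*-\delta^{\mathcal A}.$$
With $B_k=(\Sigma^{\mathcal A})^{-1}(\Sigma^{(k)}-\Sigma^{(0)})$, we have $(\Sigma^{\mathcal A})^{-1}\Sigma^{(k)}=I+B_k-\sum_{k'}\alpha_{k'}B_{k'}$. Each column of this matrix has $\ell_1$ norm at most $2C_\Sigma$, so $h_*:=|\delta^{\mathcal A}|_1\le2H$.

**The good event.** The vectors $d_k=w^{(k)}-w^{\mathcal A}=\delta^{\mathcal A}-\delta^{(k)}$ satisfy $|d_k|_2\le3H\le C$ and $\sum\alpha_k\Sigma^{(k)}d_k=0$. The pooled score is therefore
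$$g^{\mathcal A}:=\frac{X^{\mathcal A\top}(y^{\mathcal A}-X^{\mathcal A}w^{\mathcal A})}{n_{\mathcal A}}=\sum_{k\in\mathcal A}\alpha_k\Big\{\frac{X^{(k)\top}\epsilon^{(k)}}{n_k}+(\widehat\Sigma^{(k)}-\Sigma^{(k)})d_k\Big\}.$$
Each rate decreases in $n$, and increases after multiplication by $n$. Hence $\alpha_k\lambda(n_k)\le\lambda(n_{\mathcal A})$ and $\alpha_k\lambda_X(n_k)\le\lambda_X(n_{\mathcal A})\le\lambda_X(n_0)$. Apply Lemma 3 to the at most $M+1$ studies. For large $A_0$ and small $c$, with probability at least $1-C\rho_p$,
$$|g^{\mathcal A}|_\infty\le\lambda_w/2,\qquad |X^{(0)\top}\epsilon^{(0)}/n_0|_\infty\le\lambda_\delta/2, \tag{S.3}$$
$$s_0\max\big\{|\widehat\Sigma^{\mathcal A}-\Sigma^{\mathcal A}|_{\max},\ |\widehat\Sigma^{(0)}-\Sigma^{(0)}|_{\max}\big\}\le c_1/128. \tag{S.4}$$
The rest of the proof is deterministic and takes place on this event.

**One Lasso inequality.** Let $\widehat b$ minimize $|y-Xb|_2^2/(2n)+\lambda|b|_1$, and suppose that $|X^\top(y-X\theta)/n|_\infty\le\lambda/2$ for some vector $\theta$. Write $Q(z)=|Xz|_2^2/n$. Comparing the objective at $\widehat b$ and at any $b$ gives
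$$Q(\widehat b-\theta)\le Q(b-\theta)+\lambda|\widehat b-b|_1+2\lambda(|b|_1-|\widehat b|_1).$$
Since $|\widehat b_j-b_j|+|b_j|-|\widehat b_j|\le2\min(|\widehat b_j-b_j|,|b_j|)$, it follows that
$$Q(\widehat b-\theta)+\lambda|\widehat b-b|_1\le Q(b-\theta)+4\lambda\sum_j\min(|\widehat b_j-b_j|,|b_j|). \tag{S.5}$$

**Three substitutions.** Let $u=\widehat w-w^{\mathcal A}$ and $v=\widehat\beta-\beta^*$, and let $Q_{\mathcal A}$ and $Q_0$ be the quadratic forms of the two designs. By (S.3), inequality (S.5) applies to Step 1 with $b=\theta=w^{\mathcal A}$. Bound the minimum by $|u_j|$ on the support of $\beta^*$ and by $|\delta^{\mathcal A}_j|$ off it:
$$Q_{\mathcal A}(u)+\lambda_w|u|_1\le4\lambda_w(\sqrt{s_0}\,|u|_2+h_*). \tag{S.6}$$
The response in Step 2 is exactly $X^{(0)}\theta+\epsilon^{(0)}$ with $\theta=\beta^*-\widehat w=\delta^{\mathcal A}-u$, and $\widehat\delta-\theta=v$. Taking $b=\theta$ and then $b=\delta^{\mathcal A}$ in (S.5) gives
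$$Q_0(v)+\lambda_\delta|v|_1\le4\lambda_\delta(|u|_1+h_*), \tag{S.7}$$
$$Q_0(v)\le Q_0(u)+4\lambda_\delta h_*. \tag{S.8}$$

If $\sqrt{s_0}|u|_2\le h_*$, then (S.6) gives $|u|_1\le8h_*$. By (S.7), $Q_0(v)+\lambda_\delta|v|_1\le36\lambda_\delta h_*$, which proves both bounds.

Otherwise (S.6) gives $|u|_1\le8\sqrt{s_0}|u|_2$. Because $|u^\top Bu|\le|B|_{\max}|u|_1^2$, Condition 1 and (S.4) imply $Q_{\mathcal A}(u)\ge c_1|u|_2^2/2$ and $Q_0(u)\le2c_2|u|_2^2$. Using (S.6) again, $|u|_2\le16\sqrt{s_0}\lambda_w/c_1$. Thus $|u|_1\le Cs_0\lambda_w$ and $Q_0(u)\le Cs_0\lambda_w^2$, and both bounds follow from (S.7) and (S.8). $\square$

### S3 Proof of Theorem 2

From now on we omit the target index $0$. In case (ii), fix $q=4$ and any $\iota>\max(4,1/r)$. In both cases $\Delta_{0,q}(\epsilon)$ and $\Delta_{0,\iota}(x)$ are bounded.

**Lemma 4.** *Let $a=a^{(n)}\in\mathbb R^n$ be deterministic, with $|a|_2\le C$, $|a|_\infty\to0$ and $\sigma^2=a^\top\Sigma^\epsilon a\ge c_0>0$. Then $a^\top\epsilon/\sigma\xrightarrow{D}N(0,1)$.*

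*Proof.* Put $\eta=|a|_\infty$. Going from left to right, cut $\{1,\ldots,n\}$ into intervals $I_1,\ldots,I_J$, ending an interval as soon as its mass $\sum a_i^2$ reaches $\eta$. Every mass is at most $\eta+\eta^2$, and $J\le1+|a|_2^2/\eta$. Using the lag components of $\epsilon$, define
$$Y_s=\sum_{l\ge0}\ \sum_{i\in I_s:\ i-l\in I_s}a_iD_{i,l}.$$
These variables are centered and independent, because $Y_s$ involves only innovations indexed by $I_s$. By (S.1),
$$\sum_s\mathrm E|Y_s|^q\le C\sum_s\Big(\sum_{i\in I_s}a_i^2\Big)^{q/2}\le C(\eta+\eta^2)^{q/2-1}\to0.$$
At lag $l$ we have omitted at most $Jl$ indices. By (S.1) again,
$$\Big\|a^\top\epsilon-\sum_sY_s\Big\|_2\le\sqrt2\sum_l\delta_{l,2}\min\big(|a|_2,\ \eta\sqrt{Jl}\big).$$
This tends to zero by dominated convergence, since $J\eta^2\to0$. Hence $\mathrm{Var}(\sum Y_s)/\sigma^2\to1$, and the theorems of Lyapunov and Slutsky finish the proof. $\square$

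**Feasibility and the remainder.** Let $\mu=c_\Theta\lambda_\delta$ and $\Theta=\Sigma^{-1}e_j$, so that $|\Theta|_2\le1/c_1$. With probability tending to one,
$$|\widehat\Sigma\Theta-e_j|_\infty\le\mu/2,\qquad |X\Theta|_\infty\le c_\gamma n^r,\qquad \Theta^\top\widehat\Sigma\Theta\le2/c_1. \tag{S.9}$$
The first bound is Lemma 3, as $A_0$ is large. The second fails with probability at most $Cn^{1-r\iota}$, by Markov's inequality. For the third, (S.1) and (S.2) show that $\Theta^\top\widehat\Sigma\Theta$ has variance $O(1/n)$, and its mean is at most $1/c_1$.

Thus $\Theta$ is feasible, and on this event
$$|a|_2^2\le2/c_1,\qquad |a|_\infty\le c_\gamma n^{r-1/2}. \tag{S.10}$$
Whenever (2.1) is feasible, (2.2) gives $|\Lambda_j|\le\sqrt n\,\mu|\widehat\beta-\beta^*|_1$. Theorem 1 now proves part (a).

**The variance.** Let $z=Xe_j/\sqrt n$. By (2.1) and (3.1), there is $\kappa>0$ such that, for large $n$,
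$$a^\top z=(\widehat\Sigma\widehat\Theta_j)_j\ge1-\mu\ge\kappa.$$
If the eigenvalues of $\Sigma^\epsilon$ were bounded below, Cauchy–Schwarz would now suffice. We use a weighted version that avoids this assumption.

The components $D_{i,l}$ and $D_{i',l'}$ are orthogonal unless $i-l=i'-l'$. Any process of Section 2.2 therefore satisfies
$$\sum_{t\in\mathbb Z}|\mathrm{Cov}(Z_0,Z_t)|\le\Delta_{0,2}(Z)^2. \tag{S.11}$$
In particular, with $\gamma_t=\mathrm{Cov}(\epsilon_0,\epsilon_t)$, the function $f(\omega)=\sum_t\gamma_te^{\mathrm it\omega}\ge0$ is continuous. Write $\int$ for the average over $[-\pi,\pi]$.

Kolmogorov's formula states that the mean squared error of the best linear predictor of $\epsilon_0$ from its past is $\exp(\int\log f)$ (Brockwell and Davis, 1991, Theorem 5.8.1). If $f$ vanished on a set of positive measure, this error would be zero. By iteration, $\epsilon_0$ would be measurable with respect to arbitrarily remote innovations, and hence constant by the zero–one law. So (3.1) implies that $f>0$ almost everywhere.

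Let $\widetilde a(\omega)=\sum_sa_se^{\mathrm is\omega}$, and define $\widetilde z$ likewise. By (S.11), $\mathrm E|\widetilde z(\omega)|^2\le B$ for a constant $B$. Since $\int\eta/(f+\eta)\to0$ as $\eta\downarrow0$, uniform approximation provides a fixed $\eta>0$ and a fixed trigonometric polynomial $g$ with
$$g\ge\frac{\eta}{f+\eta},\qquad B\int g<\frac{c_1\kappa^2}4.$$
The variable $\int g|\widetilde z|^2$ is a fixed linear combination of finitely many sample autocovariances of the $j$-th covariate. By (S.1) and (S.2), its variance is $O(1/n)$. It is therefore at most $c_1\kappa^2/4$ with probability tending to one. Parseval's identity and Cauchy–Schwarz then give
$$\kappa^2\le(a^\top z)^2\le\int(1+f/\eta)|\widetilde a|^2\cdot\int g|\widetilde z|^2\le\Big(|a|_2^2+\frac{\sigma_j^2}\eta\Big)\frac{c_1\kappa^2}4.$$
With (S.10), this yields $\sigma_j^2\ge c_0:=2\eta/c_1$.

**Normality.** Lemma 4 applies along every sequence of weights satisfying (S.10) and $a^\top\Sigma^\epsilon a\ge c_0$. The distribution functions therefore converge uniformly over such weights. The random vector $a$ belongs to this class with probability tending to one, and it is independent of $\epsilon$ by Condition 2. Conditioning on $X$ proves part (b). $\square$

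To complete Remark 1, suppose that $\mu<1$. On (S.9), the vector $t\Theta$ with $t=(1-\mu)/(1-\mu/2)$ is feasible, because $t\mu/2+1-t=\mu$. By (S.11), $\sigma_j^2\le C|a|_2^2\le C(1-\mu)^2$, which tends to zero if $\mu\to1$.

### S4 Proof of Corollary 1

Let $R=\lambda_\delta(s_0\lambda_w+H)$. Section S2 gives $|u|_1\le C(s_0\lambda_w+H)$, so (S.7) yields $Q_0(v)+\lambda_\delta|v|_1\le CR$ with probability tending to one. Define $\bar\gamma_t$ like $\widehat\gamma_t$, but with the true errors. Expanding $\widehat\epsilon=\epsilon-Xv$,
$$|\widehat\gamma_t-\bar\gamma_t|\le Q_0(v)+|v|_1T_t,\qquad T_t=\frac1n\Big|\sum_{i\le n-t}x_i\epsilon_{i+t}\Big|_\infty+\frac1n\Big|\sum_{i\le n-t}x_{i+t}\epsilon_i\Big|_\infty.$$
By independence and stationarity, each sum has the law of $\sum_{i\le n-t}x_i\epsilon_i$.

In Lemma 3, multiplying the thresholds by $y\ge1$ reduces the failure probability to $C\rho_py^{-2}$. In case (i), add $2\log y$ to the parameter of Lemma 2; in case (ii), use Markov's inequality as before. Integrating this tail gives $\mathrm ET_t\le C\lambda_\delta$ uniformly in $t$. Hence
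$$\sum_{t=0}^{\ell}|\widehat\gamma_t-\bar\gamma_t|=O_{\mathbb P}(\ell R).$$

For $1<m\le2$, martingale differences satisfy $\mathrm E|\sum d_i|^m\le2\sum\mathrm E|d_i|^m$ (von Bahr and Esseen, 1965). Apply this with $m=q'/2$ to each lag component of $\epsilon_i\epsilon_{i-t}$. By (S.2), $\|\bar\gamma_t-\mathrm E\bar\gamma_t\|_m\le Cn^{2/q'-1}$ uniformly in $t$. Also $|\mathrm E\bar\gamma_t-\gamma_t|=t|\gamma_t|/n$.

The spectral norm of the symmetric matrix $\widehat\Sigma^\epsilon-\Sigma^\epsilon$ is at most its largest absolute row sum. By (S.11), that sum is at most
$$O_{\mathbb P}\big(\ell R+\ell n^{2/q'-1}\big)+C\ell/n+2\sum_{t>\ell}|\gamma_t|=o_{\mathbb P}(1).$$
Now (S.10) gives $\widehat\sigma_j^2-\sigma_j^2=o_{\mathbb P}(1)$. The limit follows from (2.2), Theorem 2(b) and Slutsky's theorem. $\square$

## References

arXiv:2612.09246 (2026). Uniform and nonuniform Berry–Esseen bounds for Studentized sums and U-statistics under weak dependence. Preprint.

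Bastani, H. (2021). Predicting with proxies: transfer learning in high dimension. *Management Science*, 67:2964–2984.

Bickel, P. J., Ritov, Y., and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *The Annals of Statistics*, 37:1705–1732.

Brockwell, P. J. and Davis, R. A. (1991). *Time Series: Theory and Methods*, 2nd edition. Springer, New York.

Hannan, E. J. (1973). Central limit theorems for time series regression. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, 26:157–170.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research*, 15:2869–2909.

Jirak, M. (2026). Optimal nonuniform Berry–Esseen bound with sharp weak dependence. *arXiv preprint arXiv:2612.00524*.

Li, S., Cai, T. T., and Li, H. (2022). Transfer learning for high-dimensional linear regression: prediction, estimation and minimax optimality. *Journal of the Royal Statistical Society Series B*, 84:149–173.

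Lim, S. and Kolar, M. (2026). Joint-sparse transfer learning for high-dimensional multi-output regression. *arXiv preprint arXiv:2609.30879*.

Liu, W., Xiao, H., and Wu, W. B. (2013). Probability and moment inequalities under dependence. *Statistica Sinica*, 23:1257–1272.

Liu, Z., Jia, S., and Guo, X. (in press). Statistical inference for high-dimensional time dependent linear models with knowledge transfer. *Statistica Sinica*. doi:10.5705/ss.202025.0335.

Pinelis, I. (2014). An optimal three-way stable and monotonic spectrum of bounds on quantiles: a spectrum of coherent measures of financial risk and economic inequality. *Risks*, 2:349–392.

Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. *Journal of Theoretical Probability*, 22:146–163.

Rio, E. (2017). About the constants in the Fuk–Nagaev inequalities. *Electronic Communications in Probability*, 22:1–12.

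Tian, Y. and Feng, Y. (2023). Transfer learning under high-dimensional generalized linear models. *Journal of the American Statistical Association*, 118:2684–2697.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *The Annals of Mathematical Statistics*, 36:299–303.

Wu, W. B. (2005). Nonlinear system theory: another look at dependence. *Proceedings of the National Academy of Sciences*, 102:14150–14154.

Wu, W. B. and Wu, Y. N. (2016). Performance bounds for parameter estimates of high-dimensional linear models with correlated errors. *Electronic Journal of Statistics*, 10:352–379.

Yuan, P. and Guo, X. (2022). High-dimensional inference for linear model with correlated errors. *Metrika*, 85:21–52.
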